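# Exactly When Active Learning Gives Exponential Savings for Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean of a binary label $Y=f(X)$ from $N$ adaptively chosen labels. The distribution of $X$ is known, and $f$ can be approximated arbitrarily well by a hypothesis class $\mathcal C$. We determine, for every $\mathcal C$, the best rate attainable under all distributions, with constants that may depend on the distribution. There are exactly four possibilities: the mean squared error is eventually zero, exponentially small, $o(N^{-2})$, or $o(N^{-1})$. We prove matching lower bounds and characterize each case combinatorially. Exponential savings are possible exactly when $\mathcal C$ avoids a new structure, which we call a hidden-star kernel. It follows that exponential savings in classification, known to suffice for exponential savings in mean estimation, are also necessary. We also obtain the optimal rates of active classification with a known marginal, and show that they differ from the rates with a limited supply of unlabeled data.

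## 1 Introduction

Covariates are often cheap while labels are expensive, and the quantity of interest is often a single population mean. A simple random sample (SRS) of $N$ labels estimates $\mathbb E[Y]$ with mean squared error $\mathrm{Var}(Y)/N$. Morimoto, Goldin and Ho (2025) showed that an analyst who knows the distribution of the covariates can do much better. Their algorithm, PartiBandits, learns a classifier from a class $\mathcal C$ and then samples within the strata that it defines. They bound its squared error by $\tilde{\mathcal O}\big((\nu+e^{-cN/\log N})/N\big)$, where $\nu$ is the smallest risk in $\mathcal C$. This guarantee assumes that $\mathcal C$ can be actively learned with exponential savings. It leaves open which rates are attainable for the mean, and for which classes.

We answer this question for binary labels in the regime $\nu=0$, where that bound is of smaller order than $1/N$. As in their work, the marginal distribution is known and constants may depend on the data-generating process.

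Two things make the problem hard. First, the mean is a single number, so a lower bound for learning $f$ is not a lower bound for estimating its mean. Second, an analyst who knows the marginal can request the label of a point of arbitrarily small probability. The usual distribution-dependent lower bounds put the marginal on a secret branch of a tree. A known marginal must cover all branches at once, and the labels on other branches can then reveal the secret one. For some classes this makes the problem exponentially easier.

### 1.1 Summary of Contributions

We make four contributions. First, we sort all hypothesis classes into four types and give a two-stage estimator for each (Theorem 1). Second, we prove that a class with no hidden-star kernel splits, under every marginal, into countably many pieces that can each be learned exponentially fast (Theorem 2). Third, we prove matching lower bounds in which the marginal is fixed before the estimator (Theorem 3). Thus no class has an optimal rate such as $N^{-3}$ or $e^{-\sqrt N}$, and the classification assumption behind PartiBandits is necessary (Corollary 1). Fourth, we determine the rates of active classification with a known marginal (Corollary 2), and exhibit a class for which knowing the marginal changes the rate (Section 5).

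## 2 Related Work

The first related strand is mean estimation with adaptive labels. Aznag, Cummings and Elmachtoub (2023, 2026) study allocation across fixed groups. Correcting a learned predictor with fresh labels is the classical method of control variates; see also Zrnic and Candès (2024). Blanchet et al. (2023) prove that this method is minimax optimal on certain smoothness classes. We use it unchanged in our second stage.

The second strand is the theory of learning rates. Hanneke and Yang (2015) characterize minimax exponential savings by the star number. Wang and Dughmi (2026) show that this characterization fails when extra points may be queried. Balcan, Hanneke and Vaughan (2010) introduced target-dependent rates for active learning. The idea of splitting a class into countably many easy pieces is theirs, as is the tree example behind Example 2. Hanneke (2012) proved an $o(1/N)$ classification rate for VC classes, which we use. Bousquet et al. (2021) developed the theory of universal rates and introduced the two infinite trees defined below.

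The closest work is that of Hanneke, Karbasi, Moran and Velegkas (2024). They find four universal rates for active *classification*, for learners that must fix their number of unlabeled examples in advance. In their model, exponential rates are characterized by the absence of an infinite star tree. Their lower bounds do not cover known marginals or mean estimation, and Example 4 shows that star trees give the wrong boundary in our setting. Our control of labels on other branches is related to the indifferent trees of Bousquet et al. (2023), and our measure of progress is a Bayesian relative of the splitting index of Dasgupta (2005).

## 3 Notation and Problem Setups

### 3.1 Main Setup

Let $\mathcal X$ be a standard Borel space and $\mathcal C$ a nonempty class of measurable functions $\mathcal X\to\{0,1\}$. Given a marginal $P$, write $\rho(f,g)=P(f\ne g)$. Let $K_P$ be the set of binary $f$ with $\inf_{h\in\mathcal C}\rho(f,h)=0$. Identifying functions at distance zero makes $K_P$ a complete separable metric space. Labels are $Y=f(X)$ for an unknown $f\in K_P$, and the target is $\mu(f)=\mathbb E[f(X)]$.

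The analyst sees an infinite IID pool from $P$ and adaptively requests at most $N$ labels. An *estimator* returns a number $\widehat\mu_N$, and we write
$$\mathrm{err}_N(f)=\mathbb E\big[(\widehat\mu_N-\mu(f))^2\big].$$
A *learner* returns a classifier $\widehat h_N$. Both may be randomized and may depend on $N$, $P$ and $\mathcal C$ in any way. We do not consider computation. If $P(A)>0$, scanning the pool yields the label of a fresh draw from $P(\cdot\mid A)$. We call this a *request from $A$*.

A set $V\subseteq K_P$ is *easy on $W\subseteq\mathcal X$* if there are constants $C,c>0$ and a learner with
$$\mathbb E\,P\big(W\cap\{\widehat h_N\ne f\}\big)\le Ce^{-cN}\qquad\text{for all }N\text{ and all }f\in V.$$
It is *easy* if it is easy on $\mathcal X$. The *VC dimension* of $V$ is the largest $k$ for which some $k$ sets of positive probability receive, almost everywhere, each of the $2^k$ constant labelings from some member of $V$.

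### 3.2 Setup for the Characterization

In an infinite *Littlestone tree*, each node carries one point. In an infinite *VCL tree*, each node at depth $k$ carries $k+1$ points. In both, a node has one child for each labeling of its points, and the labels along every finite path from the root agree with some member of $\mathcal C$.

For countable $D\subseteq\mathcal X$, let $\mathcal C_D$ be the set of $f\in\{0,1\}^D$ that agree with some member of $\mathcal C$ on each finite subset of $D$. This set is compact in the product topology. If $P(D)=1$, each of its members defines an element of $K_P$.

**Definition 1.** A *hidden star of size $s$ on $D$* is an $s\times s$ array of functions, with marked points $x_1,\dots,x_s\in D$, such that:

- **(S1)** At $x_i$, all entries of column $i$ take one label and all other entries take the opposite label.
- **(S2)** For every $x\in D$, one column can be deleted so that the labels of the remaining entries at $x$, read row by row, change at most once.

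**Definition 2.** A *hidden-star kernel* of $\mathcal C$ is a countable $D\subseteq\mathcal X$ together with a nonempty $H\subseteq\mathcal C_D$ having the following property. For every $h\in H$, every finite $F\subseteq D$ and every $s$, there is a hidden star of size $s$ on $D$ whose entries lie in $H$ and agree with $h$ on $F$.

**Proposition 1.** *A class with an infinite VCL tree has a hidden-star kernel. A class with a hidden-star kernel has an infinite Littlestone tree.*

Every class therefore has exactly one of the following types. The last column previews our results.

| Type | Structure of $\mathcal C$ | Optimal rate |
|---|---|---|
| I | No infinite Littlestone tree | eventually zero |
| II | Infinite Littlestone tree, no hidden-star kernel | exponential |
| III | Hidden-star kernel, no infinite VCL tree | $o(N^{-2})$ |
| IV | Infinite VCL tree | $o(N^{-1})$ |

## 4 Our Algorithms and Performance Guarantees

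We begin with a selection subroutine and then give the estimator. All proofs are in the Appendix.

### 4.1 Selection Subroutine: Duel

**Algorithm 1 (Duel).** *Input:* classifiers $h_1,\dots,h_m$.

1. Set $h=h_m$.
2. For $i=m-1,\dots,1$: if $\rho(h,h_i)>0$, make one request from $\{h\ne h_i\}$, and replace $h$ by $h_i$ if $h_i$ is correct.
3. Output $h$.

**Lemma 1.** *Duel uses fewer than $m$ labels, and $\mathbb E\rho(h,f)\le 2^i\rho(h_i,f)$ for every $i\le m$.*

The factor $2^i$ does not depend on $m$ or on the accuracy sought. Duel can therefore combine countably many learners without changing their rates.

### 4.2 The Two-Stage Estimator

**Algorithm 2.** *Input:* a budget $N\ge4$ and learners $\mathcal S_1,\mathcal S_2,\dots$.

1. Put $n=\lfloor N/2\rfloor$. For each $i\le n/2$, run $\mathcal S_i$ with $\lfloor n/(4i^2)\rfloor$ labels to obtain $h_i$. Apply Duel to obtain $\widehat h$.
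2. Label $N-n$ fresh draws $X_j$ from $P$, and output
$$\widehat\mu_N=\mu(\widehat h)+\frac1{N-n}\sum_j\big(Y_j-\widehat h(X_j)\big).$$

Even with noisy labels, this estimator is unbiased and has mean squared error at most $2/N$.

**Theorem 1.** *For every $\mathcal C$ and every $P$, the learners can be chosen so that Algorithm 2 satisfies the following for every $f\in K_P$.*

- *Type I: $\mathrm{err}_N(f)=0$ for all sufficiently large $N$.*
- *Type II: $\mathrm{err}_N(f)\le Ce^{-cN}$, with $C,c>0$ depending on $P$ and $f$.*
- *Type III: $\mathrm{err}_N(f)=o(N^{-2})$.*
- *Type IV: $\mathrm{err}_N(f)=o(N^{-1})$.*

The learners come from the next theorem, whose part (b) is the main step.

**Theorem 2.** *Let $P$ be any marginal.*

*(a) If $\mathcal C$ has no infinite Littlestone tree, then $K_P$ is countable.*

*(b) If $\mathcal C$ has no hidden-star kernel, then $K_P$ is a countable union of easy sets.*

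*(c) If $\mathcal C$ has no infinite VCL tree, then $K_P$ is a countable union of sets of finite VC dimension.*

*Result Intuition.* In a hidden star, the mean depends on which column contains the target. By (S2), any available label can test one column and make one comparison along the array. When there are many rows, the comparisons are used up in locating the row, so the analyst must test columns one at a time. A kernel repeats this obstacle near every one of its members and at every scale.

*Proof Sketch.* Put a prior on a piece of finite VC dimension. If a bounded number of labels always reduces the posterior uncertainty by a constant factor, the minimax theorem shows that the piece is easy. Otherwise some prior has many alternatives that no bounded set of labels separates. Sampling from it and applying Ramsey's theorem gives a star. The points needed for later stars could still spoil this one. We therefore fix their labels in advance, using ultrafilters, and choose the star to be hidden from them.

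None of these rates can be improved.

**Theorem 3.** *Let $R$ be a positive function of $N$. Suppose one of the following holds.*

*(a) $\mathcal C$ has an infinite Littlestone tree, and $R(N)=2^{-11N}$.*

*(b) $\mathcal C$ has a hidden-star kernel, and $R(N)=o(N^{-2})$.*

*(c) $\mathcal C$ has an infinite VCL tree, and $R(N)=o(N^{-1})$.*

*Then there is a countably supported $P$ such that, for every estimator, some $f\in K_P$ has $\mathrm{err}_N(f)>R(N)$ for infinitely many $N$.*

**Corollary 1 (Exponential savings in classification are necessary).** *The following are equivalent.*

1. *For every $P$, some estimator has exponentially small error for each $f\in K_P$.*
2. *There is $R(N)=o(N^{-2})$ such that, for every $P$, some estimator has $\mathrm{err}_N(f)=O(R(N))$ for each $f\in K_P$.*
3. *For every $P$, some learner has exponentially small expected error for each $f\in K_P$.*
4. *$\mathcal C$ has no hidden-star kernel.*

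In particular, a class that attains $e^{-cN/\log N}$ in expectation under all marginals also attains $e^{-cN}$.

**Corollary 2 (Classification with a known marginal).** *For Types I–IV, the optimal rate of $\mathbb E\rho(\widehat h_N,f)$ is, respectively, eventually zero, exponential, $o(1/N)$ and $o(1)$. Optimality is in the sense of Theorem 3, with $2^{-23N}$ in the exponential case.*

## 5 Illustration

We illustrate the types with four examples, which are verified in the Appendix.

**Example 1.** Unions of at most $k\ge1$ intervals on the line have Type II, although their star number is infinite.

**Example 2.** Halfplanes in $\mathbb R^2$ have Type III, as do quadrants. Exponential savings thus already fail for linear classifiers with two covariates.

**Example 3.** Closed convex sets in the plane have Type IV. No fixed rate that improves on the order of SRS holds under all marginals.

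**Example 4.** Take a tree in which each node at depth $k$ has $k+2$ ordered children, and let $\mathcal X$ be its non-root nodes. For an infinite branch $p$, set $h_p(u)=1$ if $p$ passes through $u$ or passes to the left of the parent of $u$, and $h_p(u)=0$ otherwise. For branches through a given node, the children of that node form a star. So $\{h_p\}$ has an infinite star tree, and it is not exponentially learnable in the model of Hanneke et al. (2024). Nevertheless it has Type II.

## Appendix

### A.1 Auxiliary Lemmas

Fix $P$. A *virtual point* $\xi$ is an ultrafilter of measurable sets that contains no null set. It *lies in* $W$ if $W\in\xi$, and $f(\xi)$ is the label $y$ with $\{f=y\}\in\xi$. For finitely many functions, the label vectors at virtual points in $W$ are exactly those taken on subsets of $W$ of positive probability. Hence the VC dimension of Section 3.1 is the ordinary VC dimension over virtual points.

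If $V\subseteq K_P$ has VC dimension at most $d$, so does its closure, because shattering survives small perturbations after shrinking the sets. We use three standard facts about such $V$.

- **(F1)** Every $\varepsilon$-separated subset has at most $e(d+1)(2e/\varepsilon)^d$ members (Haussler, 1995). In particular, $\overline V$ is compact.
- **(F2)** Virtual points produce at most $(m+1)^{2^{d+1}}$ label vectors on any $m$ members. This is Sauer's lemma for the dual class.
- **(F3)** For every finitely supported distribution on virtual points, there is a set of at most $t_0(d,\varepsilon)$ virtual points such that two members agreeing on this set disagree with probability at most $\varepsilon$ (Haussler and Welzl, 1987).

*Proof of Lemma 1.* Suppose two classifiers are wrong on masses $a$ and $b$ of their disagreement set. The survivor's expected wrong mass on that set is $2ab/(a+b)\le2\min(a,b)$. So its expected error is at most twice the smaller of their errors. At most $i$ duels occur from the entry of $h_i$ onward. ∎

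**Lemma 2.** *Suppose every nonempty closed subset of $K_P$ has a nonempty relatively open subset with a given property. Then countably many sets with that property cover $K_P$.*

*Proof.* Let $O$ be the union of all open sets that have such a countable cover. By separability, $O$ has one too. If $K_P\setminus O$ were nonempty, some open $O'$ would meet it in a nonempty set with the property. Then $O'$ would have a countable cover, so $O'\subseteq O$, a contradiction. ∎

We use three kinds of *configuration*. Each has a list of members, some marked points, and a notion of *tame* point.

- A *pair* has two members and a marked point at which they differ. Every point is tame.
- A *star* of size $s$ is an array with marked points satisfying (S1). A point is tame if it satisfies (S2).
- A *cube* of size $m$ has members $f_j$, $j\in\{0,1\}^m$, in lexicographic order, and marked points with $f_j(x_l)=j_l$. A point is tame if its labels are those of a marked point or change at most twice along the list.

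Marked points, and points with a constant label, are always tame. Define a *kernel* of each kind as in Definition 2, requiring all points of $D$ to be tame. A pair kernel or star kernel gives an infinite Littlestone tree, and a cube kernel gives an infinite VCL tree. Indeed, a finite path realized by $h\in H$ can be extended using a configuration that agrees with $h$ on that path.

Say that $(V,W)$ *supplies* configurations of a given kind if the following holds. For every size, every map $g\mapsto\psi_g$ from $V$ to virtual points, and every finite set $E$ of virtual points, there is a configuration of that size such that:

- its members lie in $V$, and its marked points are virtual points in $W$;
- $\psi_g$ is tame for every member $g$;
- each point of $E$ has a constant label on the members.

**Lemma 3.** *If $V$ shatters arbitrarily large sets of virtual points in $W$, then $(V,W)$ supplies stars and cubes.*

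*Proof.* A shattered set of size $2^L$ gives $L$ functions on which every label vector occurs in $W$. For large $L$, Ramsey's theorem gives a subsequence $g_1,g_2,\dots$ of any desired length with two properties. Each point of $E$ is constant on it. Also, for $l\ne j$, the label $g_l(\psi_{g_j})$ depends only on whether $l<j$. So $\psi_{g_j}$ changes label at most twice, and at most once if $g_j$ is deleted. Choose marked points in $W$ with the required label vectors. ∎

**Lemma 4.** *Let $V\subseteq K_P$ be closed with VC dimension $d<\infty$. If $V$ is not easy on $W$, then $(V,W)$ supplies stars.*

*Proof.* Suppose no suitable star exists for some $s$, $\psi$ and $E$. We show that $V$ is easy on $W$. We may assume $P(W)>0$.

Choose $L$ so that every coloring of the pairs of $[L]$ with $4^s$ colors, and of its elements with $2^{|E|}$ colors, has a homogeneous subset of size $s^2$. Put
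$$\varepsilon_0=\frac1{2L^2s^2},\qquad t=t_0(d,\varepsilon_0)+|E|+1,\qquad \delta=\frac1{30Ls^2},\qquad \gamma=\min\Big\{\frac1{2Ls},\,2^{-d-2}\Big\}.$$

Fix sets $A_1,\dots,A_n\subseteq W$ of positive probability. Let $V_A$ be the compact set of $f\in V$ such that $P(f=1\mid A_l)\in[0,\gamma]\cup[1-\gamma,1]$ for every $l$. Rounding these numbers gives a *pattern* $z(f)\in\{0,1\}^n$, which is continuous on $V_A$. Any family of fewer than $1/\gamma$ functions in $V_A$ take their rounded labels simultaneously on a positive-probability subset of each $A_l$. The patterns therefore have VC dimension at most $d$, and there are at most $M=(n+1)^d$ of them.

**Step 1: a measure of progress.** Let $\pi$ be a Borel prior on $V_A$. Write $q_z=\sqrt{\pi(z(f)=z)}$, let $\pi_z$ be the conditional prior given pattern $z$, and put
$$\Phi(\pi)=\sum_{z\ne z'}q_zq_{z'}.$$
An *experiment* makes one request from each of $t$ sets. Let $Q_z$ be the law of its answers under $\pi_z$. By Bayes' rule and the Bhattacharyya bound on total variation, the expected posterior value of $\Phi$ is
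$$\sum_{z\ne z'}q_zq_{z'}\sum_y\sqrt{Q_z(y)Q_{z'}(y)}\le\sum_{z\ne z'}q_zq_{z'}\Big(1-\tfrac12\mathrm{TV}(Q_z,Q_{z'})^2\Big).$$

We claim that some experiment makes this expected value at most $(1-\delta^2/2)\Phi(\pi)$. Suppose not. Then $\Phi(\pi)>0$, and by Cauchy–Schwarz every experiment satisfies
$$\sum_{z\ne z'}q_zq_{z'}\,\mathrm{TV}(Q_z,Q_{z'})\le\delta\,\Phi(\pi).\tag{1}$$
Steps 2–4 construct a star from (1).

**Step 2: alternatives that look alike.** Put $S=\sum_zq_z$ and $\lambda'(z)=q_z/S$. Let $b$ be a coordinatewise majority pattern under $\lambda'$, and let $\lambda$ be $\lambda'$ conditioned on $z\ne b$. Since
$$\Phi(\pi)\le S^2-q_b^2\le2S(S-q_b),$$
inequality (1) gives, for every experiment,
$$\mathbb E_{z\sim\lambda,\,z'\sim\lambda'}\mathrm{TV}(Q_z,Q_{z'})\le2\delta.\tag{2}$$

A request from $A_l$ gives total variation at least $1-2\gamma\ge1/2$ whenever $z_l\ne z'_l$. Since $\lambda'(z'_l=b_l)\ge1/2$, we obtain
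$$\lambda(z_l\ne b_l)\le8\delta\qquad\text{for every }l.\tag{3}$$
For each $z\ne b$, fix a coordinate $l(z)$ at which $z$ differs from $b$.

Let $\bar\pi=\sum_z\lambda(z)\pi_z$, with answer law $\bar Q$. By (2) and the triangle inequality, $\mathbb E_{z\sim\lambda}\mathrm{TV}(Q_z,\bar Q)\le4\delta$.

**Step 3: finite support.** Draw $m$ functions from $\pi_z$. For any experiment and any answer, the vector of their $m$ answer probabilities is a convex combination of the corresponding indicator vectors for $t$ virtual points. By (F2), there are polynomially many such indicator vectors. Symmetrization then shows that the empirical answer laws converge to $Q_z$, in expectation, uniformly over experiments. The supremum is measurable, since it may be restricted to a countable dense family of sets.

We may therefore replace each $\pi_z$ by a finitely supported prior on pattern $z$, changing every answer law by at most $\delta$. On finitely many functions, a request from a suitable set reproduces any virtual point exactly. Hence
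$$\mathbb E_{z\sim\lambda}\mathrm{TV}(Q_z,\bar Q)\le6\delta\qquad\text{for the labels at any }t\text{ virtual points}.\tag{4}$$

**Step 4: extracting the star.** Apply (F3), with accuracy $\varepsilon_0$, to the law of $\psi_g$ for $g\sim\bar\pi$. Let $\theta(f)$ be the vector of labels of $f$ on the resulting set and on $E$.

Independently draw $z_1,\dots,z_s\sim\lambda$ and $g_1,\dots,g_L\sim\bar\pi$. Generate $f_{a,i}$ from $(z_i,g_a)$ and fresh randomness, using a coupling of $\pi_{z_i}$ and $\bar\pi$ that maximizes the probability that $\theta$ agrees. Consider the following requirements.

1. $\theta(f_{a,i})=\theta(g_a)$ for all $a,i$.
2. $f_{a',i'}(\psi_{f_{a,i}})=g_{a'}(\psi_{f_{a,i}})$ whenever $a'\ne a$ and $i'\ne i$.
3. $z_{i'}$ agrees with $b$ at coordinate $l(z_i)$ whenever $i'\ne i$.

By (4), the first fails with probability at most $6\delta Ls$. For the second, $f_{a,i}$ has law $\bar\pi$ and is independent of $(g_{a'},f_{a',i'})$. So the probability that the first holds and the second fails is at most $L^2s^2\varepsilon_0=1/2$. By (3), the third fails with probability at most $8\delta s^2$. These bounds sum to less than one, so we can fix an outcome satisfying all three.

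Color $a$ by the labels of $g_a$ on $E$. Color a pair $a<a'$ by
$$\big(g_{a'}(\psi_{f_{a,i}}),\ g_a(\psi_{f_{a',i}})\big)_{i\le s}.$$
Take a homogeneous set $a_1<\dots<a_{s^2}$. Fill an $s\times s$ array row by row, using $f_{a_j,i}$ as the $j$th entry when that entry is in column $i$.

Points of $E$ are constant on the array, by requirement 1. By requirement 2 and homogeneity, the virtual point assigned to an entry has one label before that entry and one label after it, outside its own column. It is therefore tame. Finally, choose a virtual point $x_i$ in $A_{l(z_i)}$ at which all entries take their rounded labels. Requirement 3 gives (S1). We assumed that no such star exists, so the claim of Step 1 holds.

**Step 5: identifying the pattern.** Apply the claim to $r$ successive posteriors. Initially $\Phi\le M$, and the most likely pattern has posterior error probability at most $\Phi$. So for every prior, some finite decision tree with $tr$ requests finds $z(f)$ with average error probability at most
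$$\alpha=M(1-\delta^2/2)^r.$$

Each tree's error probability is continuous on the compact set $V_A$. Some finite mixture of trees has error probability below $2\alpha$ for every $f\in V_A$. Otherwise, separating the convex hull of these continuous functions from $\{u:\max u<2\alpha\}$ would give a prior on which every tree has error at least $2\alpha$. Thus $O(\log(n/\varepsilon))$ requests identify $z(f)$ with probability $1-\varepsilon$. The constant depends only on $s$, $d$ and $|E|$.

**Step 6: learning.** Fix $\varepsilon\in(0,1/2)$. Let $G$ be an $\varepsilon$-net of $V$ as in (F1), and put
$$n=\lceil\varepsilon^{-2}\log(2|G|/\varepsilon)\rceil,\qquad \eta=\varepsilon\gamma P(W)/n.$$
Partition $W$ by the labels of $G$ and of a finite $\eta$-net of $V$. Each $f\in V$ differs on $W$ from its cellwise majority $f^\circ$ on mass at most $\eta$.

Draw cells $A_1,\dots,A_n$ independently, in proportion to their probabilities. By Markov's inequality, $f\in V_A$ with probability at least $1-\varepsilon$. Use Step 5 to find $z(f)$, and output the member of $G$ that disagrees with it least.

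By Hoeffding's inequality, with probability at least $1-\varepsilon$, every member of $G$ has empirical disagreement with $f^\circ$ within $\varepsilon$ of its expectation. Outside the three failure events, the error on $W$ is at most $3\varepsilon+2\eta\le5\varepsilon$. So $O(\log(1/\varepsilon))$ labels give expected error at most $8\varepsilon$, and $V$ is easy on $W$. ∎

The next lemma assembles finite configurations into a kernel on actual points of $\mathcal X$.

**Lemma 5.** *Let $K\subseteq K_P$ be nonempty and closed. Consider pairs $(U,W)$ with $U$ nonempty and relatively open in $K$, and $W$ measurable. Suppose some of them are called large, in such a way that:*

1. *$(U,\mathcal X)$ is always large, and no pair with $P(W)=0$ is large;*
2. *enlarging $U$ or $W$ preserves largeness;*
3. *if $(U,W\cup W')$ is large, so is $(U,W)$ or $(U,W')$;*
4. *if $(U,W)$ is large, then $(\overline U,W)$ supplies configurations of a fixed kind.*

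*Then $\mathcal C$ has a kernel of that kind.*

*Proof.* Call $(U,W)$ *everywhere large* if $(U',W)$ is large for all nonempty open $U'\subseteq U$. Suppose $(U,W\cup W')$ is everywhere large but $(U,W)$ is not. Then some $(U',W)$ is not large, and conditions 2 and 3 show that $(U',W')$ is everywhere large.

For $f\in K$, let $\mathcal G_f$ consist of the sets $W$ such that every neighborhood of $f$ contains some $U$ with $(U,W)$ everywhere large. By the preceding paragraph, the sets outside $\mathcal G_f$ form an ideal. This ideal contains the null sets and omits $\mathcal X$. So every $W\in\mathcal G_f$ belongs to a virtual point $\psi\subseteq\mathcal G_f$: extend the filter generated by $W$ and the complements of the sets in the ideal.

*Construction.* We build a growing finite list of nodes $v$. Each has a function $f_v\in K$ and a virtual point $\psi_v\subseteq\mathcal G_{f_v}$. We also keep a finite list of marked sets of positive probability. Start with one arbitrary node. At stage $n$, select an existing node $v$ and a size, arranging that every such combination is selected infinitely often.

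Let $W$ be the set on which all existing functions take the same labels as at $\psi_v$. Then $W\in\psi_v\subseteq\mathcal G_{f_v}$. So there is an everywhere large pair $(U^*,W)$ with $U^*$ within distance $r_n$ of $f_v$, where $r_n>0$ is specified below. Choose a nonempty open $U$ with $\overline U\subseteq U^*$. Each $g\in\overline U$ has $W\in\mathcal G_g$, so we can choose a virtual point $\psi_g\subseteq\mathcal G_g$ lying in $W$.

Apply condition 4, with $E$ the virtual points of all existing nodes. Add each member $g$ of the resulting configuration as a new node, with virtual point $\psi_g$. For each marked virtual point, add as a marked set the set on which all functions now present take the same labels as at that point. This set has positive probability.

*Passing to actual points.* After all stages, independently draw one point from $P(\cdot\mid B)$ for each marked set $B$. Let $D$ be the set of these points.

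A member added at stage $n$ differs from $f_v$ at the point drawn from an earlier set $B$ with probability at most $r_n/P(B)$. The number of new members and the earlier sets are known before $r_n$ is chosen. Take $r_n$ so small that these probabilities sum to at most $2^{-n-1}$. With probability at least $1/2$, no such difference occurs at any stage.

Each $f_v$ is an almost-everywhere limit of members of $\mathcal C$, so almost surely every $f_v|_D$ lies in $\mathcal C_D$. Fix an outcome with both properties, and put $H=\{f_v|_D\}$.

*Verification.* Each configuration agrees with its selected $f_v$ on all earlier points. Since every node and size recur infinitely often, this gives the agreement on finite sets that Definition 2 requires. It also shows that earlier points are tame. Marked points of the same stage are tame by definition.

It remains to check later points. At every stage, the new marked points and the new nodes' virtual points agree with $\psi_v$ on all previously existing functions. By induction, a point created after stage $n$ agrees, on the members of stage $n$, with $\psi_w$ for some node $w$ present at the end of stage $n$. If $w$ was added at stage $n$, then $\psi_w$ is tame. Otherwise $\psi_w$ belonged to $E$ and has a constant label. ∎

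### A.2 Proofs of the Upper Bounds

Call a nonempty closed $K\subseteq K_P$ *rich* if all its nonempty relatively open subsets have infinite VC dimension. For rich $K$, declare $(U,W)$ large when $U$ shatters arbitrarily large sets of virtual points in $W$. Lemmas 3 and 5 then show:
$$\text{if some }K_P\text{ has a rich subset, then }\mathcal C\text{ has a cube kernel and a hidden-star kernel.}\tag{5}$$

*Proof of Proposition 1.* The second assertion was noted in Section A.1. For the first, let $D$ be the points of an infinite VCL tree, and let $P$ give each of them positive mass, with $P(D)=1$. Then $K_P=\mathcal C_D$.

If there is no rich subset, Lemma 2 gives $\mathcal C_D=\bigcup_iV_i$ with each $V_i$ of finite VC dimension. Descend the tree. For each $i$ in turn, reach a node with more points than the VC dimension of $V_i$, and choose a labeling that $V_i$ does not realize. By compactness, some member of $\mathcal C_D$ realizes the whole branch. It belongs to no $V_i$, a contradiction. So (5) applies. In particular, an infinite VCL tree also gives a cube kernel. ∎

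*Proof of Theorem 2.* (a) An uncountable $K_P$ contains a nonempty perfect set $K$. Declare $(U,W)$ large if $U$ has infinitely many distinct restrictions to $W$, modulo null sets. Conditions 1–3 of Lemma 5 hold. Condition 4 holds for pairs, by the pigeonhole principle applied to the labels on $E$. This gives an infinite Littlestone tree.

(b) Let $K$ be nonempty and closed. By (5), it has a nonempty relatively open subset $U_0$ of finite VC dimension. Suppose no nonempty relatively open subset of $\overline{U_0}$ is easy. On $\overline{U_0}$, declare $(U,W)$ large if $U$ is not easy on $W$. Conditions 1 and 2 are immediate. Condition 3 follows by running two learners with half the budget each, and condition 4 is Lemma 4. Lemma 5 gives a hidden-star kernel, a contradiction.

So $\overline{U_0}$ has a nonempty relatively open easy subset. Its intersection with $U_0$ is nonempty, easy and relatively open in $K$. Apply Lemma 2.

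(c) By (5), no subset of $K_P$ is rich. Apply Lemma 2. ∎

*Proof of Theorem 1.* Stage 1 uses at most $n$ labels. Given $\widehat h$, Stage 2 is unbiased with variance at most $2\rho(\widehat h,f)/N$. By Lemma 1,
$$\mathrm{err}_N(f)\le\frac2N\,\mathbb E\rho(\widehat h,f)\le\frac{2^{i+1}}N\,\mathbb E\rho(h_i,f)\qquad(i\le n/2).\tag{6}$$
For fixed $i$, the budget of $\mathcal S_i$ grows linearly in $N$. It remains to choose the learners.

For Type I, let $\mathcal S_i$ output the $i$th element of $K_P$. For Type II, use one learner for each easy set in Theorem 2(b).

For Type III, we use the following theorem of Hanneke (2012), in the form stated by Bousquet et al. (2021, Section 1.6.4). *Every VC class has an active learner whose expected error is $o(1/N)$ under every distribution for which the class has infimum error zero.* Take a countable dense subset of each set in Theorem 2(c). Set its functions to zero on all null cells generated by finitely many of them. This changes them on a single null set and produces a VC class in the ordinary sense. Apply the cited theorem to it.

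For Type IV, fix a dense sequence in $K_P$. With budget $m$, minimize empirical error over its first $m$ elements on an SRS. Hoeffding's inequality shows that the expected error tends to zero. Use this learner for every $\mathcal S_i$. ∎

### A.3 Proofs of the Lower Bounds

Here the estimator may request any point in the support of $P$. Once its randomness and the pool are fixed, it is a binary decision tree of depth at most $N$.

**Lemma 6.** *Let $P(D)=1$ with $D$ countable, and let $K\subseteq\mathcal C_D$ be nonempty and closed. Suppose that for each nonempty relatively open $U\subseteq K$, there are arbitrarily large $N$ for which every estimator has $\mathrm{err}_N(f)>R(N)$ for some $f\in U$. Then the conclusion of Theorem 3 holds for $P$.*

*Proof.* The squared error of a fixed decision tree is continuous on $\{0,1\}^D$. By Fatou's lemma, $\mathrm{err}_N$ is lower semicontinuous. So for each $m$, the set $\bigcup_{N\ge m}\{f\in K:\mathrm{err}_N(f)>R(N)\}$ is open and dense. By Baire's theorem, these sets have a common point. ∎

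*Proof of Theorem 3.* We construct measures of total mass at most one. Normalizing them only increases the lower bounds.

**Part (a).** Let $D$ be the points of the tree. Then $\mathcal C_D$ is uncountable and contains a perfect set. Within it, choose nonempty relatively clopen sets $K_u$ and points $x_u$, indexed by binary strings, such that:

- $K_{u0}$ and $K_{u1}$ are subsets of $K_u$ with opposite constant labels at $x_u$;
- the members of $K_u$ agree on the first $|u|$ points of $D$.

Let $K=\bigcap_k\bigcup_{|u|=k}K_u$, and choose $f_u\in K\cap K_u$.

For each $u$, put mass $4^{-|u|}U_u/2$ on $x_u$, with the $U_u$ independent and uniform on $[0,1]$. Take two strings of length $k$ whose longest common prefix is $v$. Conditioning on all weights except $U_v$ shows that their means are within $32^{-k}$ with probability at most $8^{-k}$. There are at most $4^k$ such pairs. By Borel–Cantelli, we can fix weights for which the $2^k$ means at level $k$ are $32^{-k}$-separated for all large $k$.

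Fix $v$ and put $k=|v|+N+1$. There are $2^{N+1}$ functions at level $k$ below $v$, but a decision tree has at most $2^N$ outputs. So at least half of these functions have error at least $32^{-k}/2$. Their average squared error is at least $2^{-10k-3}$, which exceeds $2^{-11N}$ for large $N$. Apply Lemma 6.

**Parts (b) and (c).** Let $(D,H)$ be a hidden-star kernel in case (b), and a cube kernel in case (c). List the cylinder sets $Z_1,Z_2,\dots$ that meet $H$, each infinitely often. Put $\beta_0=1$. At stage $n$, set $w_n=\beta_{n-1}/4$ and choose $N=N_n\ge n$ such that
$$R(N)<\frac{w_n^2}{256N^2}\ \text{ in case (b)},\qquad R(N)<\frac{w_n^2}{256N}\ \text{ in case (c)}.$$

Choose a configuration from the kernel whose members lie in $Z_n$ and agree on all previously weighted points.

- In case (b), use size $2^{N+2}$ and put mass $\beta_n=w_n/(2N)$ on each of $x_1,\dots,x_{2N}$.
- In case (c), use size $8N$ and put mass $\beta_n=w_n/(8N)$ on each marked point.

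All later stages together add mass at most $\beta_n/2$. By Lemma 6, applied to $\overline H$, it suffices to show that every decision tree has average squared error above $R(N)$ on a fixed list of members of stage $n$.

*Case (b).* Average over the first $4N$ columns. By (S2), each point has one exceptional column and one exceptional row, outside which its label depends only on the row. The decision tree has fewer than $2^N$ query nodes, so at least half the rows are exceptional for none of them.

Fix such a row, and follow the path given by its answers outside the exceptional columns. This path encounters at most $N$ exceptional columns. Every other entry of the row follows the path and receives the same estimate. Among those entries we can form $N$ disjoint pairs, each with one entry in columns $1,\dots,2N$ and one in columns $2N+1,\dots,4N$.

The two means in a pair differ by at least $\beta_n/2$, so their squared errors sum to at least $\beta_n^2/8$. The overall average is therefore at least
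$$\frac12\cdot\frac{N}{4N}\cdot\frac{\beta_n^2}{8}=\frac{w_n^2}{256N^2}.$$

*Case (c).* Draw $j$ uniformly from $\{0,1\}^{8N}$. Each request can be answered by revealing one digit of $j$, or by making two lexicographic comparisons with fixed strings. To make a comparison, reveal digits in order until the first mismatch. Each new digit mismatches with probability $1/2$, so a comparison reveals at most two new digits in expectation.

At least $4N$ digits thus remain hidden in expectation, and they are conditionally independent and uniform. The root mean squared error for $\beta_n\sum_lj_l$ is at least $\beta_n\sqrt N$. Earlier stages add a constant to the mean, and later stages add at most $\beta_n/2$. So the mean squared error is at least $\beta_n^2N/4=w_n^2/(256N)$. ∎

*Proof of Corollaries 1 and 2.* Stage 1 of Algorithm 2 attains the stated classification rates. Conversely, Stage 2 turns a learner with error at most $r(N)$ into an estimator with error at most $2r(\lfloor N/2\rfloor)/N$. Theorem 3 then gives the lower bounds in Corollary 2.

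The same arguments give $4\Rightarrow3\Rightarrow1\Rightarrow2$ in Corollary 1. For $2\Rightarrow4$, apply Theorem 3(b) to $\sqrt{R(N)}/N$. This rate is $o(N^{-2})$, and its ratio to $R(N)$ tends to infinity. ∎

### A.4 Additional Details Regarding the Examples

*Example 1.* Bisection gives an infinite Littlestone tree. Suppose $(D,H)$ is a hidden-star kernel. Choose $h\in H$ with the largest number $r\le2k$ of label changes on $D$, and let $F$ consist of $r+1$ alternating points. Members of $H$ that agree with $h$ on $F$ have fixed labels outside the $r$ gaps of $F$, and are monotone in a fixed direction within each gap. Three threshold patterns cannot be pairwise at Hamming distance two. So each gap contains at most two marked points of a star, which contradicts Definition 2.

*Example 2.* Both classes have finite VC dimension. Each contains functions $h_t$, and has points $x_{[a,b]}$, such that $h_t(x_{[a,b]})=\mathbf 1\{a\le t\le b\}$.

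- For halfplanes, take $x_{[a,b]}=(a+b,ab)$ and $h_t(x)=\mathbf 1\{x_2-tx_1+t^2\le0\}$.
- For quadrants, take $x_{[a,b]}=(a,-b)$ and $h_t(x)=\mathbf 1\{x_1\le t,\ x_2\le-t\}$.

Build a tree of nested closed intervals with $k+2$ disjoint children at depth $k$. Let $D$ be the corresponding points, and let $H$ consist of the $h_t$ with $t$ in the limit set. Choose one such $t_i$ below each of $s$ siblings, and repeat the row $(h_{t_1},\dots,h_{t_s})$. Every interval in the tree contains none, one or all of the $t_i$. So this array is a hidden star, and $(D,H)$ is a kernel.

*Example 3.* Closed convex sets shatter every finite subset of a circle, which gives an infinite VCL tree.

*Example 4.* The class clearly has an infinite Littlestone tree. Suppose $(D,H)$ is a hidden-star kernel. By compactness, every member of $H$ is the restriction of some $h_p$.

In a star of size three, some entry's branch passes through the parent of some marked point. Otherwise all three marked points would act as thresholds, which is impossible. Apply this to stars converging to $h\in H$. Their marked points leave every finite set. Passing to a subsequence gives a branch $q(h)$ that represents $h$ and at which points of $D$ accumulate. On any finite set of other branches, some point of $D$ therefore acts as a left–right comparison with $q(h)$.

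Now take a hidden star of size $30$, and order its $900$ entries by their branches $q(h)$. Equal branches lie in the same column. Choose entries $q_1<q_2$ at the tertiles, so that each of the three open ranges they define has at least $240$ entries. Delete the columns of $q_1$ and $q_2$, and the exceptional columns of their two comparison points.

Each range retains at least $120$ entries. By (S2), these are consecutive in the remaining row-by-row order, so each range meets every remaining column. The marked point of a remaining column then changes label at least four times from left to right. But every point of $\mathcal X$ changes label at most three times, a contradiction.
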